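# Exact Error Exponent for Classification of a Nuggetless Matérn-Type Gaussian Process with Randomly Located Training Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observation of a nuggetless spatial Gaussian process is to be assigned to one of two populations with different smooth regression means. The $n$ training sites are drawn independently in a fixed bounded domain of $\mathbb R^d$, both populations occur throughout the domain, and the spectral density has an isotropic Matérn-type tail of known smoothness $\nu>0$. At interior points where the means differ, the expected error rate is proved to be $\exp\{-(I+o(1))n^{2\nu/(2\nu+d)}\}$, with $I$ in closed form for all $d$ and $\nu$. The exponent is the same for the Bayes rule and for the plug-in rule with estimated means and sill and any fixed working range. The constant comes from an isoperimetric inequality, proved here for every real $m>d/2$: among sets of given volume, the ball maximizes the diagonal of the Green function of $(-\nabla^2)^m$. The sampling density that maximizes the exponent of the mean error over a region is derived.

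**Keywords:** Gaussian random field, Bayes discriminant function, expected error rate, infill asymptotics, isoperimetric inequality, sampling design.

## 1 Introduction

When data are spatially correlated, a training sample also predicts the noise at the site to be classified. If there is no nugget, this prediction becomes perfect as a region is sampled more densely, and the error rate tends to zero. One would like to know how fast it does so, what is lost by not knowing the parameters, and where the sample should be placed.

Spatial discriminant analysis goes back to Switzer [1] and Mardia [2]. Dučinskas [3] allowed the new observation to be correlated with the training sample, expanded the expected error rate of the plug-in rule, and used the expansion to compare sampling designs. He assumed a known correlation matrix with bounded eigenvalues, which excludes dense sampling of a fixed region. Later work treated random labels [4], estimated anisotropy [5], and the behaviour of the resulting approximation under infill designs [6]. For prediction, fixed-domain theory is presented by Stein [7], and rates for random sites are given by Tuo and Wang [8]. These results do not determine the decay of the misclassification probability.

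In this paper that decay is found on the logarithmic scale, with its exact constant, for independently drawn sites. The exponent is produced by rare designs which leave a hole around the site to be classified. This mechanism is known from the work of Donsker and Varadhan [9], where the Faber–Krahn inequality identifies the best hole. Here one needs the hole of given volume with the largest kriging variance. We show that it is asymptotically a ball, by proving that

$$u(0)^2\le\kappa\rho^{2\nu}\,\|(-\nabla^2)^{m/2}u\|_2^2,\qquad m=\nu+\frac d2,\qquad \kappa=\frac{\Gamma(d/2)}{\nu\,4^m\pi^{d/2}\,\Gamma(m)^2},\tag{1}$$

whenever $u\in H^m(\mathbb R^d)$ and $\{u\ne0\}$ has the volume of a ball of radius $\rho$. For $d=m=2$ this says that, among clamped plates of given area, a point load causes the largest deflection at the centre of a disc.

For $m\le1$, which forces $d=1$, inequality (1) follows from symmetrization [10]. That tool is unavailable for $m>1$. The higher-order isoperimetric results known to us, from Talenti [11] to the recent work [12], concern eigenvalues or compliance of plates. When the support is a prescribed ball, the extremal problem was studied by Schaback [13], and $\kappa$ can be read from Boggio's formula [14]. The comparison with arbitrary sets at all orders appears to be new. Our proof passes to lines through the origin, in the spirit of Matheron's turning bands [15]. On each line it uses a rational map of the kind found in Boole's lemma and in Stein and Weiss [16]. For $\nu<1/2$ it uses instead a radial compression related to that of Marcus [17].

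## 2 Basic concepts and definitions

Let $D\subset\mathbb R^d$ be bounded and open. In population $\Omega_l$, $l=1,2$,

$$Z(s)=x'(s)\beta_l+\varepsilon(s),$$

where $x(s)$ is a vector of $q$ regressors and $\varepsilon$ is a centred stationary Gaussian process with

$$\operatorname{cov}\{\varepsilon(s),\varepsilon(t)\}=\sigma^2r(s-t),\qquad r(h)=(2\pi)^{-d}\int e^{i\xi\cdot h}f(\xi)\,d\xi .$$

A design is a list of sites and labels $(s_i,l_i)$, $i\le n$. The training sample is $T=X\beta+E$, where $\beta'=(\beta_1',\beta_2')$ and $E\sim N_n(0,\sigma^2R)$. Row $i$ of $X$ has $x'(s_i)$ in block $l_i$ and zeros in the other block.

The observation $Z_0=Z(s_0)$ belongs to $\Omega_l$ with probability $\pi_l>0$, independently of the design and of $\varepsilon$. Put $x_0=x(s_0)$, and let $r_0$ be the vector of correlations between $\varepsilon(s_0)$ and $E$. Given $T$ and $\Omega_l$, the variable $Z_0$ is normal with mean $\mu_l$ and variance $k\sigma^2$, where

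$$\mu_l=x_0'\beta_l+r_0'R^{-1}(T-X\beta),\qquad k=1-r_0'R^{-1}r_0.\tag{2}$$

The Bayes rule chooses $\Omega_1$ when the discriminant function

$$W=\Bigl(Z_0-\frac{\mu_1+\mu_2}2\Bigr)\frac{\mu_1-\mu_2}{k\sigma^2}+\gamma,\qquad\gamma=\ln(\pi_1/\pi_2),\tag{3}$$

is positive. The marginal Mahalanobis distance is $\Delta(s)=|x'(s)(\beta_1-\beta_2)|/\sigma$.

**Definition 1.** Let $\tilde r$ be a fixed working correlation function with spectral density $\tilde f$. A tilde marks quantities computed from it. The plug-in rule is obtained from (2), (3) by replacing $r,\beta,\sigma^2$ with $\tilde r$ and

$$\hat\beta=(X'\tilde R^{-1}X)^{-1}X'\tilde R^{-1}T,\qquad \hat\sigma^2=\frac{(T-X\hat\beta)'\tilde R^{-1}(T-X\hat\beta)}{n-2q}.$$

If $X$ is rank deficient, the decision is arbitrary. For $\tilde r=r$ this is the rule of [3].

**Definition 2.** The expected error rate (EER) of a rule is its misclassification probability, averaged over the process and the design. It is denoted by $P_n^B(s_0)$ for the Bayes rule and by $P_n(s_0)$ for the plug-in rule.

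Write $\hat u(\xi)=\int u(x)e^{i\xi\cdot x}dx$, and let $\omega_d$ be the volume of the unit ball. The function $r(s-t)$ is the reproducing kernel for the norm $\|u\|_f^2=(2\pi)^{-d}\int|\hat u|^2/f$. Hence

$$k=\sup\{u(s_0)^2:\|u\|_f\le1,\ u(s_i)=0\},\qquad y'R^{-1}y=\min\{\|u\|_f^2:u(s_i)=y_i\}.\tag{4}$$

Throughout, $m=\nu+d/2$ with $\nu>0$, so functions in $H^m$ are bounded and Hölder continuous. Put

$$[u]^2=(2\pi)^{-d}\int|\xi|^{2m}|\hat u|^2d\xi .$$

For integer $m$ this equals $\int|\nabla^mu|^2$. For $m=j+t$ with integer $j$ and $0<t<1$, it is a constant times $\iint|\nabla^ju(x)-\nabla^ju(y)|^2|x-y|^{-d-2t}dx\,dy$. Restricting these integrals to a cube $Q$ defines $[u]_Q$.

We need a standard sampling inequality (cf. [18]).

**Lemma 1.** *There are an integer $M$ and a constant $C$, depending only on $d$ and $m$, with the following property. Cut a cube $Q$ of side $a$ into $M^d$ equal subcubes, and let $S\subset Q$ meet each of them. Then*

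$$\sup_Q|u|\le C\bigl(\sup_S|u|+a^\nu[u]_Q\bigr),\qquad u\in H^m(Q).$$

*The same bound holds for $\|u\|_{H^m(Q)}$, with $C$ depending also on $a$.*

*Proof.* Scale to $a=1$. By the Bramble–Hilbert lemma and the Sobolev embedding, some polynomial $P$ of degree less than $m$ satisfies $\sup_Q|u-P|+\|u-P\|_{H^m(Q)}\le C[u]_Q$. Markov's inequality for polynomials gives $\sup_Q|P|\le2\sup_S|P|$ when $M$ is large. □

## 3 The isoperimetric inequality

This section does not use the statistical model, and its auxiliary notation is local. Put $z=\nu+i\lambda$, $\lambda\in\mathbb R$. For real $g\in C_c^\infty(\mathbb R)$ define

$$\mathcal Mg(z)=\frac1\pi\int_0^\infty\hat g(t)t^z\,dt,\qquad 
\mathcal E_d(g)=\frac1{\Gamma(m)^2}\int\Bigl|\mathcal Mg(z)\frac{\Gamma((d+z)/2)}{\Gamma((1+z)/2)}\Bigr|^2d\lambda .$$

Let $d\theta$ be the uniform probability measure on the unit sphere, and put $u_\theta(x)=u(x\theta)$ for $x\in\mathbb R$.

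**Lemma 2.** *For real $u\in C_c^\infty(\mathbb R^d)$,*

$$\int\mathcal E_d(u_\theta)\,d\theta\le4^{\nu+1}\nu\kappa\,[u]^2 .$$

*For $d=1$ one has $\mathcal E_1(u)=4^{\nu+1}\nu\kappa[u]^2$.*

*Proof.* Put $Y(\theta,z)=\int_0^\infty\hat u(t\theta)t^{z+d-1}dt$. Fourier inversion and Plancherel's theorem for the Mellin transform give

$$\mathcal Mu_\theta(z)=\frac{d\,\omega_d}{(2\pi)^d}\int2(\theta\cdot\theta')_+^z\,Y(\theta',z)\,d\theta',\qquad
\iint|Y|^2d\lambda\,d\theta=\frac{(2\pi)^{d+1}}{d\,\omega_d}[u]^2.\tag{5}$$

For $d=1$ the operator with kernel $2(\theta\cdot\theta')_+^z$ is the identity. For $d\ge2$, the Funk–Hecke and Rodrigues formulas [19] give its eigenvalue on spherical harmonics of degree $j$:

$$b_j=\frac{2^{-z}\,\Gamma(d/2)\Gamma(1+z)}{\Gamma(1+(z-j)/2)\,\Gamma((d+z+j)/2)},\qquad 
b_0=\frac{\Gamma(d/2)\Gamma((1+z)/2)}{\sqrt\pi\,\Gamma((d+z)/2)} .$$

We claim that $|b_j|\le|b_0|$ for all $j$. Since $b_{j+2}=b_j(z-j)/(z+j+d)$, it suffices to treat $j=1$.

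We have $b_1/b_0=\Lambda(1+z)/\Lambda(d+z)$, where $\Lambda(\zeta)=\Gamma((\zeta+1)/2)/\Gamma(\zeta/2)$. The integral formula for the digamma function gives, for $x>1/2$,

$$\frac{\partial}{\partial x}\ln|\Lambda(x+i\lambda)|=\int_0^\infty\cos(\lambda t)\frac{e^{-(x-1/2)t}}{2\cosh(t/2)}\,dt\ge0 .$$

The last inequality holds because $e^{-(x-1/2)|t|}$ and $1/\cosh(t/2)$ are positive definite, and hence so is their product. This proves the claim.

Now (5) yields $\iint|\mathcal Mu_\theta/b_0|^2d\lambda\,d\theta\le(2\pi)^{1-d}d\,\omega_d[u]^2$. Multiply by $\Gamma(d/2)^2/(\pi\Gamma(m)^2)$ and use $d\,\omega_d=2\pi^{d/2}/\Gamma(d/2)$. For $d=1$ there is equality, and $\mathcal E_1$ is invariant under reflection of a real function. □

**Lemma 3.** *If $g\in C_c^\infty(\mathbb R)$ is real and its support has measure at most $2\rho$, then*

$$\mathcal E_d(g)\ge4^{\nu+1}\nu\rho^{-2\nu}g(0)^2 .$$

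*Proof.* Assume $g(0)\ne0$. After an arbitrarily small increase of $\rho$, the support lies in a set $J$ of length $2\rho$ which is a finite union of open intervals $(a_k,b_k)$ with disjoint closures.

*Step 1. Reduction to $d\le2$.* We have $\mathcal M(xg')=z\mathcal Mg$ and $|2m-2-z|=|d-2+z|$. Hence, for $d\ge3$ and the same $\nu$,

$$\mathcal E_d(g)=\mathcal E_{d-2}\Bigl(g-\frac{xg'}{2m-2}\Bigr).$$

The new function is supported in $J$ and has the same value at $0$. So let $d\in\{1,2\}$.

*Step 2. Duality.* On the upper half-plane $\mathbb H$ define

$$\Theta(w)=\frac{(\operatorname{Im}w)^{2m-1}}{|w|^{d+1}}F(\sin^2\arg w),\qquad 
F(x)=\begin{cases}1,&d=1,\\ {}_2F_1(\frac12,\frac12;\nu+\frac32;x),&d=2.\end{cases}$$

Let $G$ be holomorphic in $\mathbb H$ with $\iint_{\mathbb H}|G|^2\Theta<\infty$. The Paley–Wiener theorem for a strip, in the variable $\ln(-iw)$, gives a function $G^\circ$ with

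$$G(w)=\frac1{2\pi}\int G^\circ(\lambda)(-iw)^{-z}d\lambda,\qquad 
\iint_{\mathbb H}|G|^2\Theta=\frac1{2\pi}\int|G^\circ|^2\,\Xi\,d\lambda,\tag{6}$$

where $\Xi(\lambda)=\int_{-\pi/2}^{\pi/2}e^{2\lambda\psi}\cos^{2m-1}\psi\,F(\cos^2\psi)\,d\psi$. Moreover, $G^\circ(\lambda)=\int_0^\infty G(iy)y^{z-1}dy$ whenever this integral converges absolutely.

We evaluate $\Xi$ by Cauchy's beta integral

$$\int_{-\pi/2}^{\pi/2}e^{2\lambda\psi}\cos^{2a-2}\psi\,d\psi=\frac{\sqrt\pi\,\Gamma(a-\frac12)\Gamma(a)}{|\Gamma(a+i\lambda)|^2}.$$

For $d=1$ it gives $\Xi\propto|\Gamma(1+z)|^{-2}$. For $d=2$, termwise integration and Whipple's sum [20, formula 16.4.7] give

$$\Xi\propto\frac{{}_3F_2(\frac12,\frac12,\nu+1;\,z+\frac32,\bar z+\frac32;\,1)}{|\Gamma(z+\frac32)|^2}=\frac{2^{-2\nu-1}\pi}{|\Gamma(1+z/2)|^4}.$$

In both cases, using the duplication formula when $d=1$, the integral $\iint|G|^2\Theta$ is a fixed positive multiple of

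$$\|G\|_d^2=\Gamma(m)^2\int\frac{|G^\circ(\lambda)|^2\,d\lambda}{|\Gamma(1+z/2)\Gamma((d+z)/2)|^2}.$$

Call such a $G$ *admissible for $J$* if it continues holomorphically across $J$, is real on $J$, and has $G(0)=1$. Then $(G(w)-1)/w$ is holomorphic and real on $J$. Thus $\operatorname{Re}\{G(x+i\eta)/(\eta-ix)\}$ tends to $\pi\delta_0$ on $J$ as $\eta\downarrow0$. Integrate it against $g$, insert (6), and use

$$\Gamma(1+z)\int g(x)(\eta-ix)^{-z-1}dx=\int_0^\infty\hat g(t)e^{-\eta t}t^z\,dt.\tag{7}$$

Integration by parts in $\ln t$ shows that the right side decays faster than any power of $\lambda$, uniformly in $0\le\eta\le1$. Dominated convergence gives

$$g(0)=\frac1{2\pi}\operatorname{Re}\int\frac{G^\circ(\lambda)\,\mathcal Mg(z)}{\Gamma(1+z)}\,d\lambda .$$

By the duplication formula and the Cauchy–Schwarz inequality,

$$g(0)^2\le\frac{\mathcal E_d(g)\,\|G\|_d^2}{4^{\nu+1}\pi}.$$

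It therefore suffices to find an admissible $G$ with

$$\|G\|_d^2\le\pi\rho^{2\nu}/\nu.\tag{8}$$

*Step 3. One interval.* Let $J=(-a,b)$ with $a+b=2\rho$, and put

$$G_1(w)=\{(1+w/a)(1-w/b)\}^{-\nu-1/2}.$$

If $a=b=1$, then $G_1^\circ=\Gamma(z/2)\Gamma(\nu+\frac12-\frac z2)/(2\Gamma(\nu+\frac12))$, so $\|G_1\|_1^2=\int|z|^{-2}d\lambda=\pi/\nu$. In general, the substitution $y=-1/w$ turns the area integral for $d=1$ into

$$\iint_{\mathbb H}(\operatorname{Im}y)^{2\nu}\,|(y-1/a)(y+1/b)|^{-2\nu-1}.$$

By translation and scaling this is proportional to $(1/a+1/b)^{-2\nu}$. Hence

$$\|G_1\|_1^2=\frac\pi\nu\Bigl(\frac{2ab}{a+b}\Bigr)^{2\nu}\le\frac\pi\nu\rho^{2\nu}.$$

For $d=2$, let $B$ have the beta distribution with parameters $\nu+1$ and $1/2$, and put

$$G_3=G_1+\frac{wG_1'}{2\nu+1},\qquad G_2(w)=\mathbf E\,G_3(w\sqrt B).$$

Then

$$G_2^\circ=G_1^\circ\Bigl(1-\frac z{2\nu+1}\Bigr)\mathbf EB^{-z/2}=G_1^\circ\,\frac{\Gamma(\nu+\frac12)\Gamma(\nu+1-\frac z2)}{\Gamma(\nu+1)\Gamma(\nu+\frac12-\frac z2)},$$

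so $\|G_2\|_2=\|G_1\|_1$. Thus $G_d$ is admissible for $(-a,b)$ and satisfies (8), for $d=1,2$ and every $\nu>0$.

*Step 4. General $J$, $\nu\ge1/2$.* Put

$$h(w)=\prod_k\frac{w-b_k}{w-a_k},\qquad\varphi_0=\rho\,\frac{1+h}{1-h},\qquad\varphi=\varphi_0-\varphi_0(0).$$

For $w\in\mathbb H$, $\arg h(w)$ is the angle subtended by $J$ at $w$. So $h$ and $\varphi$ map $\mathbb H$ into itself. Since $h<0$ on $J$, the map $\varphi$ sends $J$ into an interval $(-a,b)\ni0$ of length $2\rho$. Since $h=1-2\rho/w+O(w^{-2})$ at infinity,

$$\varphi(w)=w+\sum_kr_k\Bigl(\frac1{x_k-w}-\frac1{x_k}\Bigr),\qquad c:=\varphi'(0)=1+\sum_k\frac{r_k}{x_k^2},\tag{9}$$

with $r_k>0$ and real $x_k\notin J$.

Take $G_d$ from Step 3 for this interval, and set $G=(G_d\circ\varphi)\,\varphi'/c$. This function is holomorphic across $J$, real there, and equal to $1$ at $0$. By the change of variables $\zeta=\varphi(w)$, inequality (8) will follow from

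$$\sum_{\varphi(w)=\zeta}\Theta(w)\le c^2\,\Theta(\zeta),\qquad\zeta\in\mathbb H.\tag{10}$$

All preimages $w$ of $\zeta$ lie in $\mathbb H$. By Vieta's formulas, $\sum w-\zeta$ and $\sum w^{-1}-c/\zeta$ are real. Hence each of the positive quantities

$$p=\frac{\operatorname{Im}w}{\operatorname{Im}\zeta},\qquad q=\frac{\operatorname{Im}(1/w)}{c\operatorname{Im}(1/\zeta)}$$

sums to $1$ over the preimages. For $d=1$ we get $\Theta(w)/(c^2\Theta(\zeta))=p^{2\nu-1}q/c\le q$, which proves (10).

For $d=2$, write $F_w=F(\sin^2\arg w)$. Then

$$\frac{\Theta(w)}{c^2\Theta(\zeta)}=p^{2\nu-1/2}q^{3/2}c^{-1/2}\frac{F_w}{F_\zeta}\le q\sqrt{\frac pc}\;\frac{F_w}{F_\zeta}.\tag{11}$$

The coefficient of $x^j$ in $F'$ is

$$\frac{(1/2)_j}{j!}\cdot\frac{(j+\frac12)(1/2)_{j+1}}{(\nu+\frac32)_{j+1}}\le\frac{(1/2)_j}{2\,j!},$$

because $(\nu+\frac32)_{j+1}\ge(j+2)!$ and $(1/2)_{j+1}\le(j+1)!/2$. Thus $0\le F'(x)\le\frac12(1-x)^{-1/2}$. Since $F\ge1$,

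$$\frac{F_w}{F_\zeta}\le1+\bigl||\cos\arg w|-|\cos\arg\zeta|\bigr|\le1+|\sin\arg(\zeta/w)|\le1+|\zeta/w-1| .$$

By (9), $1/p=1+\sum_kr_k|x_k-w|^{-2}$. The Cauchy–Schwarz inequality now gives

$$1+|\zeta/w-1|\le1+\sum_k\frac{r_k}{|x_k|\,|x_k-w|}\le\sqrt{c/p}.$$

So (11) is at most $q$, and (10) follows.

*Step 5. General $J$, $\nu<1/2$.* If $d=1$, then $m<1$ and $\mathcal E_1$ is a multiple of $[\,\cdot\,]^2$. Symmetric decreasing rearrangement of $|g|$ does not increase this seminorm [10] and does not decrease $|g(0)|$. Mollify the rearranged function and apply Steps 2 and 3.

Let $d=2$. Put $g_\pm(x)=g(\pm x)$, $\rho_\pm=|J\cap\mathbb R_\pm|$, and

$$y_\pm(\tau)=e^{(1-\nu)\tau}g_\pm'(e^\tau),\qquad v_\pm(z)=\int y_\pm(\tau)e^{(\nu-z)\tau}d\tau .$$

Integrating by parts in (7) and letting $\eta\downarrow0$, we obtain

$$\mathcal Mg=\frac i\pi\Gamma(z)\bigl(e^{i\pi z/2}v_+-e^{-i\pi z/2}v_-\bigr).$$

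The squared modulus of the bracket, averaged over $\pm\lambda$, is

$$\cosh(\pi\lambda)(|v_+|^2+|v_-|^2)-2\cos(\pi\nu)\operatorname{Re}(v_+\bar v_-)\ge2|\sin(\pi z/2)|^2(|v_+|^2+|v_-|^2),$$

because $\cos\pi\nu\ge0$. The reflection and duplication formulas then give

$$\mathcal E_2(g)\ge\frac{4^\nu}{2\pi\Gamma(m)^2}\sum_\pm\int\Psi|v_\pm|^2d\lambda,\qquad\Psi(\lambda)=\Bigl|\frac{\Gamma(m-z/2)}{\Gamma(1-z/2)}\Bigr|^2.\tag{12}$$

By the Fourier transform formula for powers of $|x|$, the value of $(-\nabla^2)^\nu|x|^{\nu-2-i\lambda}$ on the unit sphere of $\mathbb R^4$ is $4^\nu\Psi(\lambda)$. Write the singular integral for this operator in polar coordinates (cf. [21]). This gives

$$\Psi(\lambda)=\Psi(0)+\int(1-\cos\lambda\tau)\,\Pi(\tau)\,d\tau,\qquad\Pi(\tau)=C\int_{S^3}(\cosh\tau-\theta_1)^{-2-\nu}d\theta .$$

The kernel $\Pi$ is positive and decreases in $|\tau|$. Fix a sign and drop it from $y$ and $v$. Then

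$$\frac1{2\pi}\int\Psi|v|^2d\lambda=\Psi(0)\int y^2+\frac12\iint(y(\tau)-y(\tau'))^2\,\Pi(\tau-\tau')\,d\tau\,d\tau'.\tag{13}$$

The function $y$ is supported in $\{\tau:\pm e^\tau\in J\}$. This set consists of a half-line $(-\infty,\tau_1)$ and finitely many bounded intervals. Replace $y$ by $|y|$, and slide the bounded intervals to the left until all gaps are closed. Call the resulting function $y^*$ and its transform $v^*$.

This does not increase (13). Indeed, sliding preserves $\int y^2$ and increases no distance within the support. It therefore cannot decrease $\iint|y(\tau)y(\tau')|\min\{\Pi(\tau-\tau'),L\}$, and we let $L\to\infty$.

The function $y^*$ belongs to $H^1(\mathbb R)$ and is supported in $(-\infty,\tau^*]$ with $e^{\tau^*}\le\rho_\pm$. Also

$$v^*(0)\ge\Bigl|\int_{-\infty}^{\tau_1}y(\tau)e^{\nu\tau}d\tau\Bigr|=|g(0)| .$$

The function $H(z)=e^{\tau^*(z-\nu)}v^*(z)\Gamma(m-z/2)/\Gamma(1-z/2)$ lies in the Hardy space of the half-plane $\operatorname{Re}z<\nu$, since the gamma ratio is $O((1+|z|)^\nu)$ there. Point evaluation in this space gives

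$$\int\Psi|v^*|^2d\lambda=\int|H(\nu+i\lambda)|^2d\lambda\ge4\pi\nu|H(0)|^2\ge4\pi\nu\,\Gamma(m)^2\rho_\pm^{-2\nu}g(0)^2 .$$

Insert this in (12) and use $\rho_+^{-2\nu}+\rho_-^{-2\nu}\ge2\rho^{-2\nu}$. □

**Theorem 1.** *Let $d\ge1$ and $m>d/2$. Let $u\in H^m(\mathbb R^d)$ be real, and let $U=\{u\neq0\}$ have finite volume $\omega_d\rho^d$. Then*

$$u(0)^2\le\kappa\rho^{2\nu}[u]^2 .$$

*Equality with $u\not\equiv0$ is possible only if $U$ is, up to a null set, the ball $B_\rho$ centred at $0$. The supremum of $u(0)^2/[u]^2$ over $C_c^\infty(B_\rho)$ equals $\kappa\rho^{2\nu}$.*

*Proof.* We first construct $u_j\in C_c^\infty$ with $u_j\to u$ in $H^m$ and $|\operatorname{supp}u_j\setminus U|\to0$.

Consider the cubes $Q$ of side $2\eta$ centred at the points of $\eta\mathbb Z^d$. Take a subordinate smooth partition of unity $\chi_Q$, obtained by scaling and translating one function. Call $Q$ thin if $|Q\cap U|<M^{-d}|Q|$. In a thin cube, $u$ has a zero in each of the $M^d$ subcubes. Lemma 1, scaling and bounded overlap give, for $\eta\le1$,

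$$\Bigl\|\sum_{\rm thin}\chi_Qu\Bigr\|_{H^m}^2\le C\sum_{\rm thin}[u]_Q^2 .$$

The right side tends to $0$ with $\eta$. For noninteger $m$ it involves only pairs with $|x-y|\le C\eta$. For integer $m$, we have $\nabla^mu=0$ almost everywhere off $U$, and each point of the open set $U$ eventually lies in no thin cube.

The other cubes are finite in number. Given a compact $U_0\subset U$, those meeting $U_0$ lie in $U$ for small $\eta$, and the remaining ones have total volume at most $C|U\setminus U_0|$. So mollifying $\sum_{\text{not thin}}\chi_Qu$ at a sufficiently small scale produces the $u_j$.

Assume $u(0)\ne0$, and let $2\rho(\theta)$ be the length of $\{x:x\theta\in U\}$. By polar coordinates, along a subsequence the length of $\{x:x\theta\in\operatorname{supp}u_j\setminus U\}$ tends to $0$ for almost every $\theta$. Lemmas 2 and 3 and Fatou's lemma give

$$u(0)^2\int\rho(\theta)^{-2\nu}d\theta\le\kappa[u]^2 .$$

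Polar coordinates also give $\int\rho(\theta)^dd\theta\le\rho^d$. Jensen's inequality proves the bound.

For $d\ge2$, equality forces $\rho(\theta)$ to be constant and almost every section to be a centred interval. For $d=1$ the position and shape of $U$ are not detected in this way, so we inspect the proof of Lemma 3, applied to the $u_j$ with sets $J_j$ whose lengths tend to $2\rho$. We may take $|J_j\,\triangle\,U|\to0$.

- If $\nu\ge1/2$, Steps 3 and 4 improve (8) by the factor $c^{-1}\{4ab/(a+b)^2\}^{2\nu}$. Equality thus forces $c\to1$ and $a,b\to\rho$. By (9), $\varphi(w)\to w$ on $\mathbb H$. Hence the angle subtended by $U$ at each $w\in\mathbb H$ equals that subtended by $(-\rho,\rho)$, and the two sets agree almost everywhere.
- If $\nu<1/2$, rearrangement strictly decreases the seminorm unless $|u|$ is a translate of a symmetric decreasing function [22, Theorem A.1]. Equality also requires $|u(0)|=\max|u|$, and $U$ is then an interval $(-a,b)$. Step 3 forces $a=b$.

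For sharpness we use Boggio's formula, valid for all $m>0$ [14, Theorem 1.4 and the discussion following it]. Put

$$\mathcal G(x,y)=\nu\kappa\,|x-y|^{2\nu}\int_0^{(1-|x|^2)_+(1-|y|^2)_+/|x-y|^2}\frac{t^{m-1}\,dt}{(1+t)^{d/2}} .$$

For $\psi\in C_c^\infty(B_1)$, the function $u=\int\mathcal G(\cdot,y)\psi(y)dy$ lies in $H^m$, vanishes off $B_1$, and solves $(-\nabla^2)^mu=\psi$ weakly in $B_1$. So $[u]^2=\int u\psi$. The kernel tends to $\kappa$ at $(0,0)$. If $\psi$ is a probability density concentrating at $0$, then $u(0)\to\kappa$ and $[u]^2\to\kappa$. Dilation and mollification finish the proof. □

Formula (4) also holds for infinite sets of sites. Hence, if $\varepsilon$ is observed everywhere outside a set of volume $\omega_d\rho^d$, its kriging variance at any point is at most $\sigma^2\kappa\rho^{2\nu}\sup_\xi|\xi|^{2m}f(\xi)$, whatever the shape of the set.

## 4 The asymptotic exponent of EER

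We work under three assumptions.

(A1) The function $(1+|\xi|)^{2m}f(\xi)$ is bounded above and away from zero, and tends to $A$ as $|\xi|\to\infty$. The same holds for $\tilde f$, with the same $m$ and a limit $\tilde A$.

(A2) The regressors are linearly independent on $D$ and are restrictions of functions in $H^m(\mathbb R^d)$.

(A3) The pairs $(s_i,l_i)$ are independent, identically distributed and independent of $\varepsilon$. The sites have a continuous density $p$ on $D$, and $p(s)\mathbf P(l_i=l\mid s_i=s)$ is bounded away from zero on $D$ for $l=1,2$.

Two Matérn correlations with the same smoothness and arbitrary ranges satisfy (A1).

**Theorem 2.** *Let* (A1)–(A3) *hold, and let $K\subset D$ be a compact set on which $\Delta>0$. Then, uniformly in $s\in K$,*

$$\lim_{n\to\infty}\frac{-\ln P_n^B(s)}{n^{2\nu/(2\nu+d)}}=\lim_{n\to\infty}\frac{-\ln P_n(s)}{n^{2\nu/(2\nu+d)}}=I(s),$$

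*where, with $\kappa$ given in* (1),

$$I(s)=(2\nu+d)\Bigl(\frac{\omega_d\,p(s)}{2\nu}\Bigr)^{\frac{2\nu}{2\nu+d}}\Bigl(\frac{\Delta(s)^2}{8dA\kappa}\Bigr)^{\frac d{2\nu+d}}.\tag{14}$$

*Proof.* It suffices to consider points $s_0$, depending on $n$, that converge in $K$. Write $p,\Delta,I$ for the values at the limit. Put

$$\ell=n^{-1/(2m)},\qquad N=n\ell^d=\ell^{-2\nu}=n^{2\nu/(2\nu+d)} .$$

Elementary minimization shows that

$$I=\min_{\rho>0}\Bigl\{p\,\omega_d\rho^d+\frac{\Delta^2}{8A\kappa\rho^{2\nu}}\Bigr\}.\tag{15}$$

Since $P_n^B\le P_n$, we bound $P_n^B$ below and $P_n$ above.

*Step 1. Lower bound.* Take $w\in C_c^\infty(B_\rho)$ with $w(0)=1$. The ball $s_0+\ell B_\rho$ contains no site with probability $\exp\{-(p\,\omega_d\rho^d+o(1))N\}$. On this event, (4), (A1) and dominated convergence give

$$1/k\le\|w((\cdot-s_0)/\ell)\|_f^2=N([w]^2/A+o(1)).\tag{16}$$

Given the design, the Bayes error is at least $2\min(\pi_1,\pi_2)\Phi(-\Delta(s_0)/(2\sqrt k))$, where $\Phi$ is the standard normal distribution function. Optimizing over $w$ by Theorem 1, and then over $\rho$, gives $\limsup(-N^{-1}\ln P_n^B)\le I$.

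*Step 2. Regular designs.* Call a probability negligible if it is $o(e^{-CN})$ for every $C$. Put $h=\ell\ln n$. Call a design regular if $s_0,\dots,s_n$ are distinct and every axis-parallel cube of side $h$ in $D$ contains sites of both labels. By (A3), irregular designs have probability at most $Ch^{-d}e^{-cnh^d}$, which is negligible.

From now on designs are regular, $n$ is large, and $\|\cdot\|=\|\cdot\|_{\tilde f}$. We claim that

$$u(s_i)=x'(s_i)b_{l_i}\ \text{ for all } i\quad\Longrightarrow\quad|b_1|+|b_2|\le C\|u\|,\quad|b_1-b_2|\le Ch^m\|u\|.\tag{17}$$

By (A2), there are balls $D_1,\dots,D_q\subset D$ such that $|a|\le C\max_j|x'(t_j)a|$ for all $a\in\mathbb R^q$ and all choices $t_j\in D_j$. Choosing sites of label $l$ gives the first bound.

The function $w=u-x'b_2$ vanishes at the sites of label 2, and $[w]\le C\|u\|$. Each $D_j$ contains at least $ch^{-d}$ disjoint cubes of side $Mh$. On one of them $[w]_Q\le Ch^{d/2}\|u\|$, so $|w|\le Ch^m\|u\|$ there by Lemma 1. At a site of label 1 in this cube, $w=x'(b_1-b_2)$. This proves (17). In particular, $X$ has full rank.

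Put $\delta=x_0'(\beta_1-\beta_2)$ and $\hat\delta=x_0'(\hat\beta_1-\hat\beta_2)$. If $\varepsilon$ had covariance $\tilde r$, the variance of $\hat\delta$ would be

$$\sup\{(x_0'(b_1-b_2))^2:\ b'X'\tilde R^{-1}Xb\le1\}\le Ch^{2m},$$

by (4) and (17). Since $f\le C\tilde f$, the true variance is also $O(h^{2m})=o(1/N)$.

Next, $(n-2q)\hat\sigma^2\le E'\tilde R^{-1}E\le CE'R^{-1}E$, and the last expression is a multiple of a $\chi_n^2$ variable. Also $\tilde k\le Ch^{2\nu}$ by (4) and Lemma 1. Thus, for fixed $0<\eta<1/2$, the inequalities

$$|\hat\delta-\delta|\le\eta|\delta|/2,\qquad|\gamma|\tilde k\hat\sigma^2\le\eta\delta^2/8$$

fail with negligible probability.

Let $Z_0$ belong to $\Omega_l$, and put $e=Z_0-\hat\mu_l$, where $\hat\mu_l$ is the plug-in value of $\mu_l$. By (3), misclassification implies $|e|\ge|\hat\delta|/2-|\gamma|\tilde k\hat\sigma^2/|\hat\delta|$. Outside a negligible event it therefore implies

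$$|e|\ge(1-\eta)|\delta|/2.\tag{18}$$

*Step 3. The working range has no effect.* This step is a version of Stein's argument for misspecified kriging [7]. Steps 3 and 4 apply to an arbitrary sequence of regular designs, so their conclusions are uniform over such designs.

Write $\hat\mu_l=a'T$. By Definition 1, $X'a$ has $x_0$ in block $l$ and zeros in the other block, and $\tilde r_0-\tilde Ra$ lies in the column space of $X$. Hence $e=\varepsilon(s_0)-\sum a_i\varepsilon(s_i)$. Let $v$ be the variance of this expression under the covariance $\tilde r$, and put

$$u=\frac1v\Bigl\{\tilde r(\cdot-s_0)-\sum_ia_i\tilde r(\cdot-s_i)\Bigr\}.$$

Then $u$ is orthogonal to the regressors, and for some $b_1,b_2$,

$$\|u\|^2=1/v,\qquad u(s_i)=x'(s_i)b_{l_i},\qquad u(s_0)-x_0'b_l=1.\tag{19}$$

Let $u_*$ be a weak limit point of the unit vectors $\sqrt v\,u$. It lies in the closed span of the functions $\tilde r(\cdot-s)$, $s\in D$, and is orthogonal to the regressors. By (17), equicontinuity and regularity, $u_*=x'b_*$ on $D$ for some $b_*$. Therefore $\|u_*\|^2=\langle u_*,x'b_*\rangle=0$. So $\sqrt v\,u\to0$ weakly.

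Put $\hat e(\xi)=e^{i\xi\cdot s_0}-\sum a_ie^{i\xi\cdot s_i}$. Pair $\sqrt v\,u$ with $\chi(s)e^{i\xi\cdot s}$, where $\chi\in C_c^\infty$ equals $1$ on $D$. This shows that $\hat e/\sqrt v\to0$ pointwise and boundedly on compact sets. The probability densities $(2\pi)^{-d}|\hat e|^2\tilde f/v$ thus give vanishing mass to every compact set. Since $f/\tilde f$ is bounded and tends to $A/\tilde A$,

$$\operatorname{Var}e=(1+o(1))\frac{\sigma^2A}{Ny_n},\qquad y_n:=\frac{\tilde A}{Nv}.\tag{20}$$

*Step 4. A large variance requires a large empty set.* Put $L=\lceil\ln n\rceil$ and cut $[-L,L]^d$ into cells of side $1/L$. Let $V_n$ be the total volume of the cells containing none of the rescaled sites $(s_i-s_0)/\ell$. We claim that

$$\liminf\Bigl\{pV_n+\frac{\Delta^2y_n}{8A}\Bigr\}\ge I.\tag{21}$$

Passing to a subsequence, we may assume that $V_n\to V<\infty$ and $y_n\to y<\infty$. Then $\|u\|^2=O(N)$. Put

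$$w_n(t)=(u-x'b_l)(s_0+\ell t).$$

By (17) and (19), $w_n(0)=1$ and $[w_n]=O(1)$. At all rescaled sites, $|w_n|\le Ch^m\sqrt N\to0$.

Let $Q$ be any cube whose $M^d$ subcubes have volume greater than $V$. For large $n$ each subcube contains a rescaled site, so $w_n$ is bounded in $H^m(Q)$ by Lemma 1. A subsequence converges to a function $w$, locally uniformly and weakly in every $H^m(Q)$, and $w(0)=1$. If $w(t)\ne0$, the cell containing $t$ is eventually empty. Fatou's lemma gives $|\{w\ne0\}|\le V$.

We next bound $[w]$. We have $[w_n]_Q=\ell^\nu[u-x'b_l]_{s_0+\ell Q}$. Split $u$ into the parts with frequencies $|\xi|\le\Lambda$ and $|\xi|>\Lambda$.

- The low part has derivatives of each order bounded by a constant times $\|u\|$. Its contribution on the shrinking cube tends to zero.
- The contribution of $x'b_l$ tends to zero, because $\ell^\nu|b_l|$ is bounded and the regressors are fixed functions in $H^m$.
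- The squared contribution of the high part is at most $\ell^{2\nu}\|u\|^2\sup_{|\xi|>\Lambda}|\xi|^{2m}\tilde f(\xi)$.

Let $n\to\infty$ and then $\Lambda\to\infty$. Weak lower semicontinuity gives $[w]_Q^2\le y$ for every $Q$.

Now tile $\mathbb R^d$ by translates of one cube as above. Every subcube contains a zero of $w$, so $\|w\|_{H^m(Q)}\le C[w]_Q$ on each tile. It follows that $w\in H^m(\mathbb R^d)$ and $[w]^2\le y$. Writing $V=\omega_d\rho^d$, we obtain from Theorem 1 that $1\le\kappa\rho^{2\nu}y$. With (15), this proves (21).

*Step 5. Averaging over designs.* By (20), (21) and the Gaussian tail bound, the probability of (18) given a regular design is at most

$$2\exp\{-(1-2\eta)N(I-\eta-pV_n)\}$$

for large $n$. By continuity of the density, a prescribed union of cells of volume $V$ is empty with probability at most $\exp\{-(1-2\eta)NpV\}$. There are $2^{(2L^2)^d}=e^{o(N)}$ such unions. Hence $\mathbf E\exp\{(1-2\eta)NpV_n\}\le e^{o(N)}$, and

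$$\liminf(-N^{-1}\ln P_n)\ge(1-2\eta)(I-\eta).$$

Letting $\eta\downarrow0$ completes the proof. □

No rule has a smaller error than the Bayes rule, so $I(s)$ is the best exponent available to any classifier under (A1)–(A3).

**Corollary 1.** *Under the assumptions of Theorem 2, let $K$ be nonempty and equal to the closure of its interior. Then the mean error $|K|^{-1}\int_KP_n(s)\,ds$ has exponent $\min_KI$. Among densities satisfying* (A3) *that give a prescribed mass to $K$, this exponent is largest exactly when*

$$p(s)\propto\Delta(s)^{-d/\nu}\quad\text{on }K .$$

*Proof.* The first assertion follows from uniform convergence and continuity of $I$. By (14), $I$ is an increasing function of $p\Delta^{d/\nu}$. Finally, $\min_K(p\Delta^{d/\nu})\int_K\Delta^{-d/\nu}\le\int_Kp$, with equality exactly when $p\Delta^{d/\nu}$ is constant on $K$. □

## 5 Examples and discussion

The first example is the Matérn correlation $r(h)=2^{1-\nu}\Gamma(\nu)^{-1}(|h|/\alpha)^\nu K_\nu(|h|/\alpha)$. Here

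$$A=\frac{(4\pi)^{d/2}\Gamma(m)}{\Gamma(\nu)\alpha^{2\nu}},\qquad A\kappa=\frac{\Gamma(d/2)}{4^\nu\Gamma(\nu+1)\Gamma(m)\,\alpha^{2\nu}} .$$

In the plane, (14) becomes $I=C_\nu(\alpha^2p)^{\nu/(\nu+1)}\Delta^{2/(\nu+1)}$, with $C_\nu$ listed in Table 1. For the exponential correlation used in [3],

$$-\ln P_n\sim3\pi\Bigl(\frac{n\,p\,\alpha^2\Delta^4}{1024}\Bigr)^{1/3}.$$

The second example compares two sampling densities with equal mass on the unit square $K$. Let $\Delta$ increase linearly from $0.2$ to $2.0$ along one side. One density is uniform on $K$, and the other is that of Corollary 1. To match $-\ln$ of the mean error to leading order, the uniform design needs $\max_K\Delta^{-2/\nu}\big/\int_K\Delta^{-2/\nu}$ times as many sites. This factor is the last column of Table 1.

Table 1. Planar Matérn model.

| $\nu$ | power of $n$ | $A\kappa\alpha^{2\nu}$ | $C_\nu$ | sample size factor |
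|---|---|---|---|---|
| 1/2 | 1/3 | $2/\pi$ | 0.935 | 27.0 |
| 1 | 1/2 | $1/4$ | 2.507 | 10.0 |
| 3/2 | 3/5 | $2/(9\pi)$ | 4.892 | 5.6 |
| 5/2 | 5/7 | $2/(225\pi)$ | 12.162 | 3.1 |

Independent sampling may also be compared with a regular grid. If $s_0$ is the centre of a grid cell, Lemma 1 and the test function in (16) give $k\asymp n^{-2\nu/d}$. The negative logarithm of the Bayes error is then of order $n^{2\nu/d}$. Random placement therefore changes the power of $n$ in the exponent, from $1/2$ to $1/3$ for the planar exponential model.

Formula (14) contains neither the label probabilities, nor the priors, nor the working range. The asymmetry of labels, whose effect in small samples was observed in [3], does not affect the exponent under (A3). What matters is the risk of leaving a hole where the populations are close.

Theorem 2 is a statement on the logarithmic scale and is not an approximation for small $n$. Unknown smoothness, boundary points, and populations occupying disjoint regions are not covered.
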